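\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\PP}{\mathcal P}
\newcommand{\NN}{\mathcal N}
\newcommand{\T}{\mathbb T}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[The signature of random Hankel matrices]{Fluctuations of the signature of Hankel matrices with Brownian motion entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $H_n(t)$ be the $n\times n$ Hankel matrix built from independent standard real Brownian motions. We prove that, for fixed $t>0$, its signature is asymptotically Gaussian with variance $(2/\pi^2+o(1))\log n$. This is the same asymptotic law as for the GUE. The spectral flow between two fixed positive times is also asymptotically Gaussian, with variance of order $\log n$. The proof shows as well that the $[n-1/n]$ Pad\'e approximant of a power series with independent standard real Gaussian coefficients has $(4/\pi^2+o(1))\log n$ real poles on average.
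\end{abstract}

\maketitle

\section{Introduction and main results}

The signature of a real symmetric matrix $M_n$ is the number of its positive eigenvalues minus the number of its negative ones. It is the linear eigenvalue statistic $\Tr\phi(M_n)$ for the odd, discontinuous test function $\phi=\sgn$.

For several patterned matrices, odd and even test functions behave very differently. Bose, Maurya and Saha \cite{BMS} showed that the even polynomial statistics of the reverse circulant matrix with Brownian entries have Gaussian fluctuations of order $\sqrt n$. They also observed that its odd polynomial statistics are of order one and in general not Gaussian. The reason is that all but at most two eigenvalues occur in pairs $\pm\lambda$. In particular, the signature is bounded.

A Hankel matrix is a corner of a reverse circulant matrix, and it has no such pairing. Its limiting spectral distribution was found in \cite{BDJ}. Its even polynomial statistics are again Gaussian of order $\sqrt n$; see \cite{LSW}, and \cite{KMS2} for time dependent entries. Kumar, Maurya and Saha \cite{KMS1} proved that odd monomial statistics have convergent moments without normalization, and that the limits are not Gaussian in degree three and above. These works rest on trace formulas, which do not apply to $\sgn$. We know of no earlier limit law for the signature of a random Hankel matrix.

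\vskip5pt
\noindent\textbf{Hankel matrix:} Let $\{b_k(t);t\ge0\}_{k\ge0}$ be independent standard real Brownian motions. Define
\[
H_n(t)=\frac1{\sqrt n}\big(b_{i+j}(t)\big)_{i,j=0}^{n-1},\qquad \sigma_n(t)=\Tr\sgn\big(H_n(t)\big).
\]
By symmetry, $\E\sigma_n(t)=0$. The first theorem gives the variance.

\begin{theorem}\label{thm:var}
For every $t>0$,
\[
\lim_{n\to\infty}\frac{\Var\sigma_n(t)}{\log n}=\frac2{\pi^2}.
\]
\end{theorem}

The second theorem gives the limit law. It also treats the spectral flow $\mathrm{sf}_n(s,t)=\frac12(\sigma_n(t)-\sigma_n(s))$, the net number of eigenvalues that cross zero between times $s$ and $t$.

\begin{theorem}\label{thm:clt}
Fix $0<s<t$. Then, as $n\to\infty$,
\[
\frac{\sigma_n(t)}{\sqrt{\log n}}\stackrel{\mathcal D}{\longrightarrow}N\Big(0,\frac2{\pi^2}\Big),\qquad
\frac{\mathrm{sf}_n(s,t)}{\sqrt{\Var\mathrm{sf}_n(s,t)}}\stackrel{\mathcal D}{\longrightarrow}N(0,1).
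\]
All limit points of $\pi^2\Var\mathrm{sf}_n(s,t)/\log n$ lie in $[1-\sqrt{s/t},\,1]$.
\end{theorem}

The constant $2/\pi^2$ is that of the GUE, and half that of the GOE \cite{Gus,MNSV,WF}. So the signature is as rigid as for the GUE, although the even polynomial statistics of $H_n(t)$ have variance of order $n$, and its local statistics appear numerically to be far from Wigner--Dyson \cite{BG}.

The signature is a signed count of the real poles of a Pad\'e approximant. The clustering of such random poles at the unit circle has been studied in \cite{Bar,DV}. Our method also gives the mean of the unsigned count, which may be compared with Kac's $\frac2\pi\log n$ for real zeros of the Taylor polynomial \cite{Kac}.

\begin{theorem}\label{thm:pade}
Let $x_0,x_1,\dots$ be independent standard real Gaussian variables. The expected number of real poles of the $[n-1/n]$ Pad\'e approximant of $\sum_kx_kz^k$ is $(4/\pi^2+o(1))\log n$.
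\end{theorem}

\begin{remark}
The proofs use the Gaussian law of the entries in an essential way. We do not identify the limiting covariance of $\sigma_n(s)$ and $\sigma_n(t)$ for $s\ne t$.
\end{remark}

The main idea is as follows. The signed pair correlation of the real poles and the density of the complex poles are two values of one antisymmetric form $\Delta$. It measures mean intersections with the variety of rank deficient Hankel matrices. This variety has no boundary, and white noise on the circle is invariant under reparametrization. These two facts express $\Delta$ through a single function $\nu$ on the circle. We find $\nu$ by counting complex poles, and then read off the variance.

Several ingredients are classical. The signature formula is due to Hermite and Hurwitz \cite[Ch.~XV]{Gan}. The operators $\mathcal D_v$ below are the Virasoro generators for Hankel determinants \cite{AvM}. The energy in Section \ref{sec:nu} is that of the strong Szeg\H o theorem. The matrix in Section \ref{sec:clt} is that of Fokas, Its and Kitaev \cite{FIK}. Splitting real zeros into almost independent logarithmic blocks follows Maslova's treatment of Kac polynomials \cite{Mas}.

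Theorem \ref{thm:var} is proved in Section \ref{sec:var}, which contains most of the work. Theorems \ref{thm:clt} and \ref{thm:pade} are proved in Sections \ref{sec:clt} and \ref{sec:pade}.

\section{Proof of Theorem \ref{thm:var}}\label{sec:var}

By scaling we may take $t=1$. Let $(x_k)_{k\in\mathbb Z}$ be independent standard Gaussian variables, and let $\sigma_n$ be the signature of $(x_{i+j})_{i,j<n}$. We write $u=e^{i\theta}$ for the variable on the unit circle $\T$, and $\PP_k$ for the polynomials of degree at most $k$. For $f=\sum f_ku^k$ analytic near $\T$, put $\tilde f(u)=f(1/u)$ and
\[
x(f)=\sum_kf_kx_k,\qquad \langle f,h\rangle=\E[x(f)x(h)]=\int_{-\pi}^{\pi}f\tilde h\,\frac{d\theta}{2\pi}.
\]
For a rational weight $r$, let $\tau_k(r)=\det(x(ru^{i+j}))_{i,j<k}$. Let $P_k^r$ be the monic polynomial of degree $k$ with $x(rP_k^rh)=0$ for all $h\in\PP_{k-1}$. It exists and is unique almost surely, and $P_k^r(a)=(-1)^k\tau_k(r(u-a))/\tau_k(r)$.

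Throughout, $n$ is large, $C$ denotes constants that may change, and $X\lesssim X'$ means $X\le CX'$. We set
\[
\Lambda=\exp\big((\log\log n)^3\big),\qquad \ell=\exp\big((\log n)^{1/5}\big).
\]
Thus $(\log n)^C=o(\Lambda)$ and $\Lambda^C=o(\ell)$ for every $C$. For $I=(a,b)\subset(0,1)$, we write $|I|=\log\frac{1-a}{1-b}$ for the \emph{logarithmic length}.

\subsection{The signature and real zeros}\label{sec:alg}

Let $(r_0,k)$ be $(1,n)$, or $((u-c)^2,n-1)$ with $c$ real. Put
\[
P=P_k^{r_0},\qquad q(w)=x\Big(\frac{r_0P}{u-w}\Big).
\]
Almost surely the zeros $w$ of $P$ are simple, and Gauss quadrature gives
\begin{equation}\label{eq:quad}
x(r_0f)=\sum_{P(w)=0}\lambda_wf(w)\quad(f\in\PP_{2k-1}),\qquad \lambda_w=\frac{q(w)}{P'(w)}\ne0.
\end{equation}
For real $w$, let $w^\flat=w$ if $|w|<1$ and $w^\flat=1/w$ otherwise. For an open interval $I\subset(-1,1)$ and $(r_0,k)=(1,n)$, define
\[
\NN(I)=\#\{w:P(w)=0,\ w^\flat\in I\},\qquad Y(I)=\sum_{w^\flat\in I}\sgn\lambda_w.
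\]
Let $Y'(I)$ be the same signed sum for the second choice of $(r_0,k)$.

We also use the Fourier coefficients of the entries. Let $u_j$ be the $2n$ roots of $u^{2n}=-1$. Then
\begin{equation}\label{eq:nodes}
x(f)=\sum_j\mu_jf(u_j)\qquad(f\in\PP_{2n-1}).
\end{equation}
The masses $\mu_j$ with $\im u_j>0$ are i.i.d.\ complex Gaussian, and conjugate nodes carry conjugate masses.

\begin{lemma}\label{lem:alg}
We have $\sigma_n=Y((-1,1))$ and $|Y(I)-Y'(I)|\le3$. Suppose that $I$ is divided into intervals $I_1,\dots,I_l$ and that $\epsilon_i\in\{\pm1\}$. Then $\sum_i\epsilon_iY(I_i)$ differs by at most $Cl$ from a random variable with the law of $Y(I)$.
\end{lemma}

\begin{proof}
By \eqref{eq:quad}, $x(f^2)=\sum\lambda_wf(w)^2$ on $\PP_{n-1}$. A conjugate pair of zeros contributes signature zero. This gives the first claim.

Restriction to a subspace of codimension $l$ changes a signature by at most $l$. For $|a|<1$ let $r_a=(u-a)(1-au)$. Then $\sgn r_a(w)=\sgn(w^\flat-a)$ for real $w$. So $\sum\sgn\lambda_w\sgn(w^\flat-a)$ is within $1$ of the signature of $x(r_0r_af^2)$ on $\PP_{k-2}$. Since $(u-c)\PP_{n-3}$ has codimension one in $\PP_{n-2}$, the second claim follows.

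Let $B_a=(u-a)/(1-au)$ and $B=\prod_{i\le l}B_{a_i}$. Regard $\sigma_n$ as a function of the masses. The form $x(f^2\prod r_{a_i})$ on $\PP_{n-1-l}$ is a restriction, of codimension $l$, of each of the forms $\sum\mu_jB(u_j)f(u_j)^2$ and $\sum\lambda_wf(w)^2\prod r_{a_i}(w)$ on $\PP_{n-1}$. Hence
\[
\Big|\sigma_n(\mu B)-\sum_{w\in\mathbb R}\sgn\lambda_w\prod_i\sgn(w^\flat-a_i)\Big|\le2l.
\]
In particular $Y((a,b))=\frac12(\sigma_n(\mu B_a)-\sigma_n(\mu B_b))+O(1)$. Apply this to the masses $\pm\mu B$, where the $a_i$ are the division points at which $\epsilon_i$ changes. These masses have the same law as $\mu$.
\end{proof}

\subsection{Polynomial bounds}

We use the following standard consequence of Jensen's formula and the Borel--Carath\'eodory inequality.

\begin{result}\label{res:log}
Let $f$ be analytic on the disc $D(a,R)$, and let $T=\log(\sup|f|/|f(a)|)$. Then $f$ has $O(T)$ zeros $z_i$ in $D(a,3R/4)$, and $f'/f=\sum_i(z-z_i)^{-1}+O(T/R)$ on $D(a,R/2)$.
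\end{result}

Fix a weight $\omega$ and a point $b$, and put $\omega'=\omega(u-b)$. Let $K(u,v)$ be the reproducing kernel of the bilinear form $x(\omega'fh)$ on $\PP_{k-1}$. If $\kappa\in\PP_k$ and $\kappa(b)=1$, then $P_k^\omega/P_k^\omega(b)=\kappa+(u-b)f$ with $f\in\PP_{k-1}$. Orthogonality to $K(\cdot,v)$ gives
\begin{equation}\label{eq:ratio}
\frac{P_k^\omega(v)}{P_k^\omega(b)}=\kappa(v)-(v-b)\,x\big(\omega\kappa K(\cdot,v)\big).
\end{equation}

Let $\mathcal S$ be a finite dimensional space, with a real basis, that contains $\omega'\PP_{2k-2}$. Suppose that $|f(u)|^2\le\varsigma^2\E|x(f)|^2$ for $f\in\mathcal S$ and $u\in\T$. Let $D_u$ be the derivative in $x$ for which $D_ux(f)=f(u)$ on $\mathcal S$. It is a combination of two real directional derivatives of length at most $\varsigma$. Each of them changes the Hankel matrix by rank at most two. So $\tau=\tau_k(\omega')$ and its derivatives have degree at most two along these directions. Therefore $\Prob(|D_u\Phi/\Phi|>z)\lesssim\varsigma/z$ for $\Phi=\tau$ and $\Phi=D_v\tau$. Moreover,
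\[
\omega'(u)\omega'(v)K(u,v)^2=-D_uD_v\log\tau=\Big(\frac{D_u\tau}{\tau}-\frac{D_uD_v\tau}{D_v\tau}\Big)\frac{D_v\tau}{\tau}.
\]
Hence
\begin{equation}\label{eq:weak}
\Prob\big(|\omega'(u)\omega'(v)|^{1/2}|K(u,v)|>z\big)\lesssim\varsigma/z\qquad(u,v\in\T).
\end{equation}

Call $r=\prod(u-a_i)/\prod(u-c_j)$ \emph{admissible} if it has real coefficients and at most $\Lambda$ factors, and $|a_i|,|c_j|\le1-\Lambda^2/n$. Its \emph{degree} is the number of zeros minus the number of poles. Put
\[
S_r=\prod(1-\bar a_iu)^{1/2}\Big/\prod(1-\bar c_ju)^{1/2},
\]
so that $|S_r|^2=|r|$ on $\T$. Expansion in the Malmquist--Takenaka orthonormal basis gives
\begin{equation}\label{eq:nik}
\|f\|_\infty^2\le\Big(3n+\sum_j\frac2{1-|c_j|}\Big)\|f\|_2^2\le4n\|f\|_2^2\qquad(f\in r\PP_{2n+10}),
\end{equation}
where the norms are taken on $\T$.

\begin{lemma}\label{lem:crude}
Let $r$ be admissible, $|k-n|\le2$ and $|b|\le1$. Let $s$ be a monic polynomial of degree at most two, with zeros in the closed unit disc. For $P=P_k^{rs}$,
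\[
\E\Big(\frac{\sup_{|z|\le1}|S_r(z)P(z)|}{|S_r(b)P(b)|}\Big)^{1/4}\le n^C.
\]
\end{lemma}

\begin{proof}
Take $\omega=rs$ and $\mathcal S=r\PP_{2n+10}$. By \eqref{eq:nik}, $\|f\|_\infty\le n^C\|f\|_{1/4}$ on $\mathcal S$. Also, a set of measure $1/(8n)$ carries at most half of $\|f\|_2^2$, so $\|f\|_\infty\le n^C\|s(u-b)f\|_\infty$. Using both facts in each variable, \eqref{eq:weak} gives
\[
\E\sup_{u,v\in\T}|S_r(u)S_r(v)K(u,v)|^{1/2}\le n^C.
\]
On $|u|\le1+\Lambda^2/(2n)$ we have $|\log|S_r||\lesssim\Lambda\log n$. So the Taylor polynomial of $1/S_r$ of degree $k$ is $(1+o(1))/S_r$ on the unit disc. A multiple $\kappa$ of it satisfies $\kappa(b)=1$ and $|S_r\kappa|\le2|S_r(b)|$. Now use \eqref{eq:ratio} on $\T$, the Cauchy--Schwarz inequality and the maximum principle.
\end{proof}

The next lemma disposes of the zeros closest to $1$.

\begin{lemma}\label{lem:edge}
$\|\NN((1-\ell/n,1))\|_{L^2}\lesssim\log^2\ell$.
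\end{lemma}

\begin{proof}
The reversal $x_k\mapsto x_{2n-1-k}$ inverts the zeros of $P=P_n^1$. So it suffices to count zeros in $[1-\ell/n,1]$. For $b$ in this interval, let $d_j=|u_j-b|$ and $\epsilon=\min d_j\asymp1-b+1/n$. Let $|v-b|=\epsilon/2$.

Use \eqref{eq:ratio} with $\omega=1$ and $\kappa=\sum_{i<l}u^i/\sum_{i<l}b^i$, where $l=\min(n,\lceil1/\epsilon\rceil)$. Then $|\kappa(v)|\lesssim1$ and $|\kappa(u_j)|\lesssim\epsilon/d_j$. Lagrange interpolation at the nodes gives $|f(v)|\lesssim\sum_i|f(u_i)|/(nd_i)$ for $f\in\PP_n$. By \eqref{eq:nodes},
\[
\Big|\frac{P(v)}{P(b)}\Big|\lesssim1+(n\epsilon)^2\sum_{i,j}\frac{X_{ij}}{(nd_i)^{3/2}(nd_j)^{3/2}},\qquad X_{ij}=|\mu_j|\sqrt{d_id_j}\,|K(u_i,u_j)|.
\]
Since $\E|\mu_j|^2=1/(2n)$, \eqref{eq:weak} and H\"older's inequality give $\E X_{ij}^{3/4}\lesssim1$. Hence $\E|P(v)/P(b)|^{3/4}\lesssim\ell^{3/2}$. By Jensen's formula, the number of zeros in $D(b,\epsilon/4)$ has $L^2$ norm $O(\log\ell)$. The interval is covered by $O(\log\ell)$ such discs.
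\end{proof}

\subsection{An intersection form}

Fix $m\in\{n-2,n-1\}$. Identify $\xi\in\mathbb R^{2m+2}$ with a linear functional on $\PP_{2m+1}$. Let $Z$ be the set of $\xi$ for which the $(m+2)\times(m+1)$ matrix $(\xi_{i+j})$ has rank $m$. For $\xi\in Z$ there is a nonzero $p\in\PP_m$, unique up to a scalar, with
\begin{equation}\label{eq:Z}
\xi(ph)=0\qquad(h\in\PP_{m+1}).
\end{equation}
The cokernel of the matrix is spanned by $p$ and $up$. So $Z$ is a smooth cone of codimension two, whose conormal space is spanned by $p^2$ and $up^2$. Let $\alpha,\beta$ be the coefficient vectors of these two polynomials, and let $dZ$ be surface measure.

For admissible $r$, put $y=x(r\,\cdot)$ and $\xi=(y(u^j))_{j\le2m+1}$. Let $\gamma$ be the density of $\xi$, and let $F=rp^2$. For a quantity $X$ that is homogeneous of degree two in $F$, define
\[
\E_ZX=\int_Z\E[X\mid\xi]\,\frac{\gamma(\xi)}{|\alpha\wedge\beta|}\,dZ(\xi).
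\]
For $X$ of degree one, put $\|X\|_Z=(\E_Z|X|^2)^{1/2}$.

If $X$ is built from $p$ and $y$, then $\E_ZX$ depends only on the modulus of $r$ on $\T$, up to a constant factor. So a real zero or pole $a$ of $r$ outside the disc may be replaced by $1/a$. For the same reason, $\E_Z$ is invariant under the \emph{reflection}
\[
y(h)\mapsto y(u^{2m+1}\tilde h),\qquad p\mapsto u^m\tilde p.
\]

For linear operators $A,A'$ on functions analytic near $\T$, define
\[
\Delta(A,A')=\E_Z\big[x(AF)\,x(A'(uF))-x(A(uF))\,x(A'F)\big].
\]
A function stands for multiplication by it. For $|a|\ne1$ let
\[
e_a=\frac1{u-a},\qquad G(a)=x(Fe_a)=p(a)\,y(pe_a).
\]
On $Z$ we have $x(F)=x(uF)=0$. This and the reflection give
\begin{equation}\label{eq:basic}
\Delta(e_a,e_b)=(b-a)\E_Z[G(a)G(b)],\qquad\Delta(\tilde f,\tilde h)=-\Delta(f,h),\qquad\Delta(1,\cdot)=0.
\end{equation}
The role of $\Delta$ comes from the Kac--Rice formula for the intersections of a nondegenerate Gaussian field with a submanifold.

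\begin{result}[see \cite{Ste}]\label{res:KR}
Let $r$ depend smoothly on two real parameters, with logarithmic derivatives $f_1,f_2$. Put $\mathcal J=x(f_1F)x(f_2uF)-x(f_1uF)x(f_2F)$. The parameters at which $\xi\in Z$ have mean density $\E_Z|\mathcal J|$. If this is integrable and they are counted with the sign of $\mathcal J$, their mean density is $\Delta(f_1,f_2)$.
\end{result}

The following exact identities are the key step.

\begin{lemma}\label{lem:stokes}
\textup{(i)} If $A$ and $A'$ are antisymmetric for $\langle\cdot,\cdot\rangle$, then
\[
\Delta(A,A')=\E_Z\langle[A,A']F,uF\rangle.
\]
\textup{(ii)} If $r$ depends smoothly on $t$, $f=\dot r/r$ and $\tilde\varphi=-\varphi$, then
\[
\Delta(f,\varphi)=-\frac d{dt}\E_Z\langle\varphi F,uF\rangle.
\]
\end{lemma}

\begin{proof}
The measures $\Theta_{ij}=(\alpha_i\beta_j-\alpha_j\beta_i)|\alpha\wedge\beta|^{-1}dZ$ depend neither on $r$ nor on the choice of $p$. They represent the current of integration over $Z$, cooriented by $\alpha\wedge\beta$. They are tempered, since $Z$ is a semialgebraic cone.

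The boundary of this current is locally flat of dimension $2m-1$. It is supported on the Hankel matrices of rank at most $m-1$, which form a variety of dimension $2m-2$ \cite[\S1.3]{IK}. A flat current supported on a set of smaller dimension vanishes \cite[4.1.20]{Fed}. Hence
\begin{equation}\label{eq:closed}
\partial_l\Theta_{ij}+\partial_i\Theta_{jl}+\partial_j\Theta_{li}=0.
\end{equation}

Write $[\Theta]$ for the pairing of a distribution with $\gamma$. Let $A'$ be antisymmetric, so that $c_{jl}=\langle A'(ru^j),ru^l\rangle$ is antisymmetric. By \eqref{eq:closed}, $\sum_{j,l}c_{jl}\partial_l\Theta_{ij}=-\frac12\sum_{j,l}c_{jl}\partial_i\Theta_{jl}$. Two Gaussian integrations by parts therefore give
\begin{align*}
\Delta(A,A')={}&\sum_{i,j}[\Theta_{ij}]\langle A(ru^i),A'(ru^j)\rangle\\
&-\frac12\sum_{i,j,k,l}c_{jl}\langle A(ru^i),ru^k\rangle[\partial_i\partial_k\Theta_{jl}].
\end{align*}
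If $A$ is antisymmetric, the second sum vanishes. The first is $\E_Z[\langle AF,A'(uF)\rangle-\langle A(uF),A'F\rangle]$. This proves (i).

In (ii), the odd part $(f-\tilde f)/2$ contributes nothing to the left side by (i), and it does not change $|r|$. So we may assume $\tilde f=f$. The first sum is then $-\frac12\sum[\Theta_{ij}]\dot c_{ij}$. The covariance of $\xi$ has derivative $2\langle fru^i,ru^k\rangle$. By the heat equation for $\gamma$, the second term is $-\frac12\sum c_{jl}\frac d{dt}[\Theta_{jl}]$. Finally, $\sum c_{ij}[\Theta_{ij}]=2\E_Z\langle\varphi F,uF\rangle$.
\end{proof}

For $0<\theta<\pi$ define
\[
\nu(\theta)=\frac{4\pi}{m}\sin\theta\;\E_Z|F(e^{i\theta})|^2.
\]

\begin{lemma}\label{lem:dom}
We have $\nu\le C$. Let $|z|\le1-1/n$, and let $X(p)\ge0$ be invariant under scaling of $p$. Then
\[
\E_Z\big[X(p)|G(z)|^2\big]\le n^C\sup_\theta\big(\E X(P_m^{rs_\theta})^2\big)^{1/2},\qquad s_\theta=(u-e^{i\theta})(u-e^{-i\theta}).
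\]
\end{lemma}

\begin{proof}
View $\xi$ as a standard Gaussian vector in $r\PP_{2m+1}\subset L^2(\T)$. Let $k_1,k_2$ represent the real and imaginary parts of evaluation at $e^{i\theta}$. By \eqref{eq:nik}, $|k_1\wedge k_2|\lesssim n$.

The values of $\xi$ on multiples of $s_\theta$ are constant on each plane parallel to $k_1,k_2$. So at a point of $Z$ in a generic such plane, \eqref{eq:Z} forces $p=P_m^{rs_\theta}$. The equations $x(F)=x(uF)=0$ have determinant $|F(e^{i\theta})|^2\sin\theta$ in the directions $k_1,k_2$. When this is nonzero, they determine the point. The area formula now gives
\[
\sin\theta\;\E_Z\big[X(p)|F(e^{i\theta})|^2\big]\le\frac{|k_1\wedge k_2|}{2\pi}\,\E X(P_m^{rs_\theta}).
\]
Taking $X=1$ shows $\nu\le C$.

An extra factor $1+\|\xi\|^2$ on the left is absorbed by the Gaussian density in the plane and by the Cauchy--Schwarz inequality in the other directions. The right side becomes $n^C(\E X^2)^{1/2}$. To finish, use
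\[
\E[|G(z)|^2\mid\xi]\le n^2\|F\|_2^2(1+\|\xi\|^2),\qquad\|F\|_2^2\le n^C\int_0^\pi|F|^2\sin\theta\,d\theta,
\]
where the second bound follows from \eqref{eq:nik}.
\end{proof}

\subsection{Evaluation of the form}

Fix a scale $\ell/n\le\rho\le1$. For $1\le t\le4$ define the convex set
\[
\Omega_t=\{a:\ |a|\le1-\rho/(t\Lambda),\ |1-a|\le t\Lambda\rho\}.
\]
Put $\delta_a=1-|a|$, $v_a=e_a-\tilde e_a$ and
\[
M(a,b)=\frac1{8\pi^2}\int_0^\pi v_a\,(\partial_\theta v_b)\,\nu\,d\theta.
\]

\begin{proposition}\label{prop:form}
Let $r$ be admissible, with all zeros and poles in $\Omega_1$, and let $a,b\in\Omega_1$. Write $\approx$ for equality up to $O(\Lambda^{-10}\rho^{-2})$.
\begin{enumerate}
\item[(i)] $\Delta(e_a,e_b)\approx\frac12(M(a,b)-M(b,a))$ and $\Delta(e_a,\tilde e_b)\approx-\frac12(M(a,b)+M(b,a))$.
\item[(ii)] $\|G(a)\|_Z^2\lesssim\delta_a^{-3}$.
\item[(iii)] If $\rho\le\Lambda^{-2}$, then up to $\approx$ the number $M(a,b)$ depends on $r$ only through its degree.
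\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Gamma_t=1+\sup_{\Omega_t}\|G\|_Z$. By Lemma \ref{lem:dom}, $\Gamma_4\le n^C$. In Steps 1 and 2 we take $a,b\in\Omega_t$ and write $\Gamma=\Gamma_{t+1/\Lambda}$.

Put $h_j=p^2(u-1)^j$ for $j=0,1$. Then $y(h_je_a)=(a-1)^jG(a)$. With the reflection this gives
\begin{equation}\label{eq:simple}
\|y(h_je_a)\|_Z+\|y(h_j\tilde e_a)\|_Z\lesssim(\Lambda\rho)^j\Gamma.
\end{equation}
Define $\mathcal D_vh=uvh'+\frac12uv'h$. This operator is antisymmetric when $\tilde v=-v$.

\vskip3pt
\noindent\textbf{Step 1.} We show that $\mathcal D_{v_a}$ acts almost as a multiplication:
\begin{equation}\label{eq:vir}
\big\|x(\mathcal D_{v_a}(rh_j))+2m\,x(\tilde e_arh_j)\big\|_Z\le\Lambda^C\rho^{j-1}\Gamma.
\end{equation}
Call a term \emph{small} if it obeys this bound. Let $\epsilon=\rho/(100\Lambda^2)$, so that $D(a,2\epsilon)\subset\Omega_{t+1/\Lambda}$. Put $G_j(z)=y(uh_je_z)=z(z-1)^jG(z)$. By Cauchy's estimate, $G_j'$ is small on $\Omega_t$.

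Since $uh_j'/p\in\PP_{m+1}$, \eqref{eq:Z} gives
\[
y(\mathcal D_{e_a}h_j)=2a(a-1)^j\frac{p'(a)}{p(a)}G(a)+jaG(a)-\frac12G_j'(a).
\]
Let $T=\log(\sup_{D(a,2\epsilon)}|p|/|p(a)|)$. The function $p'G/p$ is analytic. By its mean value property and Result \ref{res:log},
\[
\Big|\frac{p'(a)}{p(a)}G(a)\Big|^2\lesssim\frac{T^2}{\epsilon^2}\sup_{D(a,\epsilon)}|G|^2\lesssim\frac{T^2}{\epsilon^4}\int_{D(a,2\epsilon)}|G|^2.
\]
The event $T\le\Lambda^2$ contributes at most $\Lambda^C\rho^{-2}\Gamma^2$ to $\E_Z$. On $D(a,2\epsilon)$ the function $\log|S_r|$ varies by $O(\Lambda)$. So by Lemmas \ref{lem:crude} and \ref{lem:dom}, the event $T>\Lambda^2$ contributes $o(1)$. Hence $y(\mathcal D_{e_a}h_j)$ is small.

Next,
\[
u^{2m+1}\widetilde{\mathcal D_fh}=-\big(\mathcal D_{\tilde f}-(2m+1)\tilde f\big)(u^{2m+1}\tilde h).
\]
The reflection takes $h_0,h_1$ to $h_0+h_1,-h_1$. Therefore $y\big((\mathcal D_{\tilde e_a}-(2m+1)\tilde e_a)h_j\big)$ is small.

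It remains to treat the term $y(v_a(ur'/r)h_j)$. It is a sum of at most $\Lambda$ terms $\pm y(v_aue_ch_j)$ with $c\in\Omega_1$. Here $y(e_aue_ch_j)$ is a divided difference of $G_j$, hence small. Also
\[
\tilde e_aue_c=\frac{cue_c+\tilde e_a}{1-ac},\qquad|1-ac|\ge\rho/\Lambda,
\]
so $y(\tilde e_aue_ch_j)$ is small by \eqref{eq:simple}. This proves \eqref{eq:vir}.

\vskip3pt
\noindent\textbf{Step 2.} We have $[\mathcal D_{v_a},v_b]=-iv_a\partial_\theta v_b=:\varphi$, and $\tilde\varphi=-\varphi$. Lemma \ref{lem:stokes}(i) gives
\begin{equation}\label{eq:exact}
\Delta(\mathcal D_{v_a},v_b)=\E_Z\langle\varphi F,uF\rangle=-2mM(a,b),\qquad\Delta(v_a,v_b)=0.
\end{equation}
In the definition of $\Delta$ we may replace $uF$ by $(u-1)F$. So \eqref{eq:simple} and \eqref{eq:vir} yield
\[
\Delta(e_a,v_b)=\Delta(\tilde e_a,v_b)=M(a,b)+O(\Lambda^C\Gamma^2/n).
\]
The left side is $\Delta(e_a,e_b)-\Delta(e_a,\tilde e_b)$. By \eqref{eq:basic}, the first term is antisymmetric in $a,b$ and the second is symmetric. Thus (i) holds on $\Omega_t$ with error $\Lambda^C\Gamma^2/n$.

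\vskip3pt
\noindent\textbf{Step 3.} Take $b=\bar a$. Since $\nu\le C$, we get
\[
|\im a|\,\|G(a)\|_Z^2\lesssim\delta_a^{-2}+\Lambda^C\Gamma^2/n.
\]
The function $\|G\|_Z$ is subharmonic, and $|\im z|^{-1/2}$ has mean $O(\epsilon^{-1/2})$ on any circle of radius $\epsilon$. Hence
\[
\Gamma_t^2\le\Lambda^C\rho^{-3}+\frac{\Lambda^C}{n\rho}\,\Gamma_{t+2/\Lambda}^2.
\]
Since $n\rho\ge\ell$ and $\Gamma_4\le n^C$, iteration gives $\Gamma_3^2\le\Lambda^C\rho^{-3}$. The error in Step 2 is therefore at most $\Lambda^C\rho^{-2}/\ell$ on $\Omega_2$, which proves (i). Averaging over the circle of radius $\delta_a/2$ instead gives (ii).

\vskip3pt
\noindent\textbf{Step 4.} Move all zeros and poles of $r$ linearly to $1-\rho$ in unit time. By \eqref{eq:exact} and Lemma \ref{lem:stokes}(ii), $\dot M(a,b)=\Delta(f,\varphi)/(2m)$ with $f=\dot r/r$. By \eqref{eq:simple}, $\|y(fh_j)\|_Z\le\Lambda^C\rho^{j+1}\Gamma_3$.

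The rational function $\varphi$ is bounded at infinity, and its poles are among $a,b,1/a,1/b$. Cauchy's formula on $\partial\Omega_2$ and its image under $1/z$ gives $\|y(\varphi h_j)\|_Z\le\Lambda^C\rho^{j-2}\Gamma_3$. So $|\dot M|\le\Lambda^C\rho^{-3}/n$, which proves (iii).
\end{proof}

\subsection{Identification of $\nu$}\label{sec:nu}

Now let $\ell/n\le\rho\le\Lambda^{-2}$ and $c=1-\rho$. Let $\nu_0$ be the function $\nu$ for $(r,m)=(1,n-1)$, and $\nu_1$ the one for $(r,m)=((u-c)^2,n-2)$.

\begin{proposition}\label{prop:nu}
Fix $0<\theta_1<\theta_2$. The mean $A$ of $\frac12(\nu_0+\nu_1)$ over $[\theta_1\rho,\theta_2\rho]$ tends to $1$ as $n\to\infty$, uniformly in $\rho$.
\end{proposition}

\begin{proof}
We count non-real zeros in a large hyperbolic disc in two ways. Put $d=(\log\log n)^2$ and $R=1-e^{-d}$. For $\theta_0\in[\theta_1\rho,\theta_2\rho]$ let
\[
w_0=(1-\rho e^{-2d})e^{i\theta_0},\qquad B(w)=\frac{w-w_0}{1-\bar w_0w},\qquad D=\{|B|\le R\}.
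\]
On a fixed hyperbolic neighbourhood of $D$ we have $\delta_w\gtrsim\rho e^{-3d}$ and $|w-w_0|\lesssim\rho e^{-d}$. In particular $w\in\Omega_1$ and $\im w\asymp\rho$ there.

Let $J=\lceil e^d\log^3n\rceil$, and let $w_1,\dots,w_J$ be the solutions of $B^J=R^J$. For a function $U$ write
\[
\mathcal MU=\frac1J\sum_{i=1}^JU(w_i)-U(w_0).
\]
If $U$ is harmonic in the unit disc, then $|\mathcal MU|\le e^{-\log^2n}\sup|U|$.

For $|b-c|\le\rho/8$ real and $r$ of degree $-2$, define
\begin{align*}
U_r(w)&=\E\log|\tau_n(r(u-w)(u-\bar w)(u-b))|,\\
V_r(w)&=\E\log|P_{n+1}^r(w)|+\E\log|P_n^{r(u-b)^2}(w)|.
\end{align*}
The weights $r$ will be random, and these expectations are over $x$ only.

\vskip3pt
\noindent\textbf{Step 1.} We construct weights for which $\mathcal MU_r$ has average $d/2+O(1)$.

Let $N=J^3$, and let $W_1,\dots,W_N$ be independent and uniform on $\{w_1,\dots,w_J\}$. Put
\[
t_w=\frac{(u-w)(u-\bar w)}{(u-c)^2},\qquad r_k=(u-c)^{-2}\,t_{w_0}^{N-k}\prod_{i<k}t_{W_i}.
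\]
These weights have $O(N)=o(\Lambda)$ factors. With $\Psi(r)=\E\log|\tau_n(r(u-b))|$, telescoping gives
\begin{equation}\label{eq:tele}
\sum_{k=1}^N\E_W\mathcal MU_{r_k}=\E_W\Psi\Big(\prod_it_{W_i}\Big)-\Psi(t_{w_0}^N).
\end{equation}
If $r(u-b)=\prod(u-a_i)^{\epsilon_i}$ with $\epsilon_i=\pm1$, define the energy
\[
\mathcal E(r)=-\frac14\sum_{i,j}\epsilon_i\epsilon_j\log|1-a_i\bar a_j|.
\]
We show that $\Psi$ may be replaced by $\mathcal E$ in \eqref{eq:tele}.

Suppose first that one factor $t_w$ is replaced by $t_{w'}$. Let $r$ be the product of the linear factors that do not change. Two applications of Lemma \ref{lem:crude} show that $\Psi$ changes by $2\log|S_r(w)/S_r(w')|+O(\log n)$. The same holds for $\mathcal E$, by its definition. So $\Psi-\mathcal E$ changes by $O(\log n)$.

Suppose next that $\prod_{i\le J}t_{w_i}$ is replaced by $t_{w_0}^J$. The ratio $\prod_i(u-w_i)/(u-w_0)^J$ is a multiple of $1-R^J/B(u)^J$ and equals $1$ at infinity. So it is $1+O(R^J)$ on $\T$, where $R^J\le e^{-\log^3n}$. The covariance form of the Hankel entries therefore changes by a factor $1+O(R^J)$. Also $\Var\log|\tau_n|\le n^C$, by the Carbery--Wright inequality \cite{CW} for polynomials of degree $n$. Hence $\Psi$ changes by $o(1)$. So does $\mathcal E$, since $\log|1-w\bar a|$ is harmonic in $w$.

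Group the $W_i$ into as many complete sets $\{w_1,\dots,w_J\}$ as possible. The expected number left over is at most $J\sqrt N$. So replacing $\Psi$ by $\mathcal E$ in \eqref{eq:tele} costs $O(J\sqrt N\log n)+o(N)=O(N)$.

In the resulting difference of energies, harmonicity makes all terms negligible except the $N$ terms $-\frac12\log(1-|W_i|^2)$. The function $\log(1-|w|^2)-\log(1-|B(w)|^2)$ is harmonic. So each of these terms contributes $-\frac12\log(1-R^2)+o(1)$. Therefore
\begin{equation}\label{eq:first}
\frac1N\sum_{k=1}^N\E_W\mathcal MU_{r_k}=\frac d2+O(1).
\end{equation}

\vskip3pt
\noindent\textbf{Step 2.} For each $r=r_k$, the mean over $b$ of $|\mathcal MU_r-\mathcal MV_r|$ is $O(\log\log n)$.

Let $Q=P_n^r/P_{n+1}^r$, and use brackets for divided differences. Christoffel's formula \cite[\S2.5]{Sze} and the three-term recurrence give
\[
\tau_n\Big(r\prod_{i=1}^3(u-a_i)\Big)=\pm\tau_n(r)\,Q[a_1,a_2,a_3]\prod_{i=1}^3P_{n+1}^r(a_i).
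\]
Apply this to $(w,\bar w,b)$ and $(w,b,b)$. Up to a term independent of $w$,
\[
V_r(w)-U_r(w)=\E\log\Big|\frac{Q[w,b,b]}{Q[w,\bar w,b]}\Big|.
\]
Put $\chi(b)=\im Q[w,b]=Q[w,\bar w,b]\im w$ and $\zeta=Q[w,b,b]$. Then $\chi'=\im\zeta$ and $\chi=\im((w-b)\zeta)$. Since $\im w\asymp|w-b|\asymp\rho$, we get $\rho|\zeta|\asymp|\chi|+\rho|\chi'|$. So the logarithm above is $\log(1+\rho|\chi'/\chi|)+O(1)$.

As a function of $b$, $\chi$ is a constant multiple of the ratio of $S_rP_n^{r(u-w)(u-\bar w)}$ to $S_rP_{n+1}^r$. Apply Result \ref{res:log} and Lemma \ref{lem:crude} to both functions on $D(c,\rho/2)$. The mean over $b$ of $\E(\rho|\chi'/\chi|)^{1/2}$ is then $O(\log n)$. The claim follows from concavity of the logarithm.

\vskip3pt
\noindent\textbf{Step 3.} We compute $\mathcal MV_r$ by Jensen's formula.

For a real weight $\omega$ and $\im w>0$, we have $P_k^\omega(w)=0$ exactly when $\xi\in Z$ for the weight $\omega(u-w)(u-\bar w)$ and $m=k-2$. By Result \ref{res:KR}, the mean density of these zeros is
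\[
4\im w\,\|G(w)\|_Z^2=2i\Delta(e_w,e_{\bar w}).
\]
For the two polynomials in $V_r$, the pair (degree of the weight, $m$) is $(0,n-1)$ and $(2,n-2)$. On $\T$ we have $v_{\bar w}=-\overline{v_w}$. By Proposition \ref{prop:form}, the sum of the two densities is
\begin{align*}
\eta(w)&=-\frac1{4\pi^2}\int_0^\pi\im(\overline{v_w}\,\partial_\theta v_w)(\nu_0+\nu_1)\,d\theta+o(\delta_w^{-2})\\
&=\frac1{4\pi^2}\int_0^\pi\frac{\delta_w}{|u-w|^4}(\nu_0+\nu_1)\,d\theta+o(\delta_w^{-2}).
\end{align*}
Here we used $\nu_i\le C$ and $-\im(\overline{e_w}\partial_\theta e_w)=|e_w|^2\re(ue_w)$. The terms containing $\tilde e_w$ contribute $O(1/(\rho\delta_w))$.

The last kernel has mass $(1+o(1))\pi/(2\delta_w^2)$ and width $\delta_w=o(\rho)$. Varying $\theta_0$ rotates $D$. So averaging over $\theta_0$ turns $\eta(w)$ into $(A+o(1))\pi^{-1}(1-|w|^2)^{-2}$.

By Lemma \ref{lem:crude}, $V_r+2\log|S_r|$ varies by $O(\log n)$. Its Laplacian is $2\pi\eta=O(\delta_w^{-2})$ near $D$. Hence its gradient on $\partial D$ is $O(\delta_w^{-1}\log n)$. The hyperbolic spacing of the $w_i$ is $O(\log^{-3}n)$, and $\log|S_r|$ is harmonic. So, up to $o(1)$, the discrete mean in $\mathcal MV_r$ may be replaced by the harmonic mean over $\partial D$. Jensen's formula gives
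\[
\mathcal MV_r=\int_D\log\frac R{|B(w)|}\,\eta(w)\,d^2w+o(1).
\]
By invariance of hyperbolic area, the mean of this over $\theta_0$ is
\[
(A+o(1))\int_{|z|<R}\frac{\log(R/|z|)}{\pi(1-|z|^2)^2}\,d^2z=-\frac{A+o(1)}2\log(1-R^2)=(A+o(1))\frac d2.
\]
Compare with \eqref{eq:first} and Step 2. Since $\log\log n=o(d)$, we get $A\to1$.
\end{proof}

\subsection{The variance}

\begin{proposition}\label{prop:block}
\textup{(i)} If $I\subset(0,1-\ell/n)$ and $|I|\le1$, then $\|\NN(I)\|_{L^{5/2}}\le C$.

\textup{(ii)} Fix $L\ge1$. For large $n$ and all $I\subset(1-\Lambda^{-2},1-\ell/n)$ with $L\le|I|\le2L$,
\[
\|Y(I)\|_{L^2}=\frac{\sqrt{|I|}}\pi+O(1),\qquad\E\NN(I)=\frac{2|I|}{\pi^2}+O(\sqrt{|I|}).
\]
The implied constants do not depend on $L$.
\end{proposition}

\begin{proof}
Let $c=1-\rho$ be the left endpoint of $I$. Recall $P$ and $q$ from Section \ref{sec:alg}. At a real zero of $P$, the weight $\lambda_w$ has the sign of $(Pq)'(w)$. For real $a\ne b$ we use two correspondences, both immediate from \eqref{eq:Z}.

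\begin{enumerate}
\item[(a)] For $r_0=1$, we have $P(a)=P(b)=0$ exactly when $\xi\in Z$ for $r=(u-a)(u-b)$ and $m=n-2$. Then $P=rp$, and
\[
(Pq)'(a)=(a-b)G(a),\qquad(Pq)'(b)=(b-a)G(b).
\]
\item[(b)] We have $P(a)=q(b)=0$ exactly when $\xi\in Z$ for $r=r_0(u-a)/(u-b)$ and $m=k-1$. Then $P=(u-a)p$, and the same two formulas hold.
\end{enumerate}
In both cases $|\mathcal J|=|a-b||G(a)G(b)|$, and $(Pq)'(a)(Pq)'(b)$ has the sign of $-G(a)G(b)$.

(i) By reversal it suffices to count the zeros in $I$ itself. Divide $I$ into $l$ parts of equal logarithmic length, containing $n_1,\dots,n_l$ zeros. By (a), Result \ref{res:KR} and Proposition \ref{prop:form}(ii), $\E[n_i(n_i-1)]\lesssim l^{-3}$. So $\sum_i(n_i-1)_+$ has $L^2$ norm $O(l^{-1/2})$. Hence $\Prob(\sum n_i>2l)\lesssim l^{-3}$, which proves (i).

(ii) Let $I^*=I\cup\{1/a:a\in I\}$. Count the pairs in $I^*\times I^*$ of type (a) or (b) with the sign of $(Pq)'(a)(Pq)'(b)$. By Result \ref{res:KR}, the mean is
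\[
-\iint_{I^*\times I^*}\sgn(b-a)\,\Delta(e_a,e_b)\,da\,db.
\]
We have $e_{1/b}=-b-b^2\tilde e_b$. By \eqref{eq:basic} and Proposition \ref{prop:form}, each of the two diagonal parts of the double integral is $\iint_{I\times I}\sgn(b-a)M+o(1)$. Each of the two mixed parts is $\iint_{I\times I}M+o(1)$. So the mean is $-\mathcal V_i+o(1)$, where
\[
\mathcal V_i=4\iint_{a<b,\ a,b\in I}M(a,b)\,da\,db
\]
is computed with $\nu_i$. Here $i=0$ in case (b) with $r_0=1$. We have $i=1$ in case (a), and in case (b) with $r_0=(u-c)^2$.

For real $a$, $v_a=-2i\sin\theta/|u-a|^2$. Substitute $\theta=\rho z$ and $a=1-\rho\alpha$. Then $\rho v_a\to-2iz/(z^2+\alpha^2)$. After integration over $a,b$, the integrand is $O_L((1+z)^{-2})$. So $\nu_i\le C$ and Proposition \ref{prop:nu} allow us to replace $\frac12(\nu_0+\nu_1)$ by $1$. With $\psi=\arctan(\alpha/z)$ we obtain
\[
\frac{\mathcal V_0+\mathcal V_1}2=\frac1{\pi^2}\int_0^\infty\frac{dz}z\int_{\psi_0}^{\psi_1}(\sin2\psi-\sin2\psi_0)\,d\psi+o(1),
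\]
where $\tan\psi_0=e^{-|I|}/z$ and $\tan\psi_1=1/z$. The term $\sin2\psi_0$ contributes $O(1)$. The term $\sin2\psi$ gives
\[
\int_0^\infty\Big(\frac1{1+z^2}-\frac1{1+e^{2|I|}z^2}\Big)\frac{dz}z=|I|.
\]
Thus
\begin{equation}\label{eq:sumV}
\mathcal V_0+\mathcal V_1=2|I|/\pi^2+O(1).
\end{equation}

The zeros of $Pq$ in $I^*$ are almost surely simple. Indeed, $q\ne0$ at the zeros of $P$. Elsewhere $(q,q')$ is a nondegenerate Gaussian vector given $x_0,\dots,x_{2n-1}$. So the signs of $(Pq)'$ alternate on each component of $I^*$. Their sum over the zeros of $q$ is therefore within $2$ of $-Y(I)$, or of $-Y'(I)$ for the second weight. Case (b) now gives
\[
\E Y(I)^2=\mathcal V_0+O(1+\|Y(I)\|_{L^2}),\qquad\E Y'(I)^2=\mathcal V_1+O(1+\|Y'(I)\|_{L^2}).
\]
Add these, and use \eqref{eq:sumV} and $|Y-Y'|\le3$. This proves the first formula. Case (a) gives $\E Y(I)^2=\E\NN(I)-\mathcal V_1+o(1)$, which proves the second.
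\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Let $I$ be divided into $I_1$ and $I_2$. Averaging over the signs in Lemma \ref{lem:alg} gives
\begin{equation}\label{eq:pyth}
\Big|\|Y(I)\|_{L^2}-\big(\|Y(I_1)\|_{L^2}^2+\|Y(I_2)\|_{L^2}^2\big)^{1/2}\Big|\le C.
\end{equation}
Let $I\subset(0,1-\ell/n)$ and $|I|\ge L$. Bisect $I$ in logarithmic length $j$ times, so that the pieces $I_i$ satisfy $L\le|I_i|<2L$. Then
\[
\Big|\|Y(I)\|_{L^2}-\Big(\sum_i\|Y(I_i)\|_{L^2}^2\Big)^{1/2}\Big|\le C\sum_{i<j}2^{i/2}\lesssim\sqrt{|I|/L}.
\]
With $L=1$, Proposition \ref{prop:block}(i) gives
\begin{equation}\label{eq:upper}
\E Y(I)^2\lesssim1+|I|\qquad(I\subset(0,1-\ell/n)).
\end{equation}
Letting $n\to\infty$ and then $L\to\infty$, Proposition \ref{prop:block}(ii) gives
\begin{equation}\label{eq:sharp}
\E Y(I)^2\sim|I|/\pi^2\qquad\text{if }I\subset(1-\Lambda^{-2},1-\ell/n)\text{ and }|I|\to\infty.
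\end{equation}
The interval $(1-\Lambda^{-2},1-\ell/n)$ has logarithmic length $(1+o(1))\log n$. By \eqref{eq:upper} and Lemma \ref{lem:edge}, the rest of $(0,1)$ contributes $o(\sqrt{\log n})$ in $L^2$. So $\E Y((0,1))^2\sim\pi^{-2}\log n$.

The map $x_k\mapsto(-1)^kx_k$ exchanges $Y(I)$ and $Y(-I)$. One more use of \eqref{eq:pyth} gives $\E\sigma_n^2\sim2\pi^{-2}\log n$.
\end{proof}

\section{Proof of Theorem \ref{thm:clt}}\label{sec:clt}

We first show that $Y(I)$ is almost determined by the masses $\mu_j$ in a corresponding band of frequencies. Put $g=(\log n)^{4/5}$.

\begin{lemma}\label{lem:local}
Let $I=(1-\rho_1,1-\rho_2)$, with $\rho_1e^g\le1/2$ and $\rho_2e^{-g}\ge\ell/n$. Let $\mu$ and $\hat\mu$ each have the law of the masses in \eqref{eq:nodes}. Suppose that they agree at all nodes in
\[
\mathcal A=\{w:\rho_2e^{-g}\le|w-1|\le\rho_1e^g\}.
\]
Then $|Y(I)-\hat Y(I)|\lesssim(\log n)/g$ with probability $1-O(1/n)$.
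\end{lemma}

\begin{proof}
Write $P_k=P_k^1$ and $h=x(P_{n-1}^2)$. Put
\[
q_k(w)=\sum_j\frac{\mu_jP_k(u_j)}{u_j-w},\qquad\mathbf X=\begin{pmatrix}P_n&q_n\\P_{n-1}/h&q_{n-1}/h\end{pmatrix}.
\]
The Christoffel--Darboux formula gives $\det\mathbf X=-1$. It also gives $P_n'P_{n-1}/h=1/\lambda_w$ at each zero $w$ of $P_n$. Let $\mathbf v$ be the first column of $\mathbf X$. Then, up to a fixed sign and $O(1)$, $\pi Y(I)$ is the increment of $\arg\mathbf v$ along the two intervals of $I^*$.

The second column of $\mathbf X$ equals $\mathbf v\sum_j\mu_j/(u_j-w)$ plus a polynomial. So $\mathbf G=\hat{\mathbf X}\mathbf X^{-1}$ is analytic on $\mathcal A$. It is real on the real axis, has determinant one, and satisfies $\hat{\mathbf v}=\mathbf G\mathbf v$.

Let $\mathbf e=(1,0)^T$. Then $\det(\mathbf G\mathbf e,\hat{\mathbf v})=\det(\mathbf e,\mathbf v)$. So continuous determinations of the angle from $\mathbf G\mathbf e$ to $\hat{\mathbf v}$, and of the angle from $\mathbf e$ to $\mathbf v$, stay within $\pi$ of each other. It remains to bound the increment of $\arg\mathbf G\mathbf e$.

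By \eqref{eq:weak} at the nodes, with probability $1-O(1/n)$ both Hankel matrices have inverses of norm at most $n^C$, and all masses are at most $n$. Then the coefficients of $P_n$ and $P_{n-1}/h$ are at most $n^C$, and likewise for $\hat\mu$. For $|w|>1$, the growth of $P_k$ is compensated by the identity
\[
q_k(w)=w^{-k}\sum_j\frac{\mu_jP_k(u_j)u_j^k}{u_j-w}.
\]
Hence $\|\mathbf G\|\le n^C$ on two circles about $1$ that keep distance $\gtrsim1/n$ from the nodes. Their radii can be taken within a factor $2$ of those of $\partial\mathcal A$. The bound holds between the circles as well, and there $|\mathbf G\mathbf e|\ge n^{-C}$, since $\det\mathbf G=1$.

Truncate the Laurent series of $\mathbf G\mathbf e$ at $1$ to degrees between $-k$ and $k$, where $k$ is a large multiple of $(\log n)/g$. On $I^*$ the error is less than $\frac12n^{-C}$, so the argument changes by less than $\pi/2$. The argument of a real vector of such Laurent polynomials has increment $O(k)$.
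\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Let $A(L)$ be the supremum of $\|Y(I)\|_{L^{5/2}}$ over $I\subset(0,1-\ell/n)$ with $|I|\le L$. By Proposition \ref{prop:block}(i), $A(1)\le C$. Lemma \ref{lem:alg} with random signs and Khintchine's inequality give $A(lL)\le2\sqrt l\,A(L)+Cl$. Iterating with a large fixed $l$, we get
\begin{equation}\label{eq:mom}
A(L)\le C_\epsilon L^{1/2+\epsilon}\qquad(L\ge1,\ \epsilon>0).
\end{equation}

Let $k=\lfloor(\log n)^{1/20}\rfloor$. Divide $(0,1-\ell/n)$ into $k$ intervals of equal logarithmic length. Remove a piece of logarithmic length $2g$ from both ends of each. Together with their negatives, this gives intervals $I_1,\dots,I_{2k}$ whose annuli about $\pm1$ are disjoint. By \eqref{eq:upper} and Lemma \ref{lem:edge},
\[
\Big\|\sigma_n-\sum_iY(I_i)\Big\|_{L^2}\lesssim k\sqrt g+\log^2\ell=o(\sqrt{\log n}).
\]

Now restore the time variable. The masses $\mu_j(t)$ with $\im u_j>0$ are independent complex Brownian motions. For each $i$, keep those in the annulus of $I_i$ and replace the others by fresh independent copies. Let $\hat Y_i(t)$ be the resulting value of $Y(I_i)$. The processes $\hat Y_i$ are independent and centred, and $\hat Y_i(t)$ has the law of $Y(I_i)$.

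By Lemma \ref{lem:local}, the replacement changes the sum by $O(k\log n/g)=o(\sqrt{\log n})$, outside an event of probability $O(k/n)$. By \eqref{eq:mom}, that event is negligible in $L^2$. So for each fixed $t>0$,
\[
\Big\|\sigma_n(t)-\sum_i\hat Y_i(t)\Big\|_{L^2}=o(\sqrt{\log n}).
\]
For small $\epsilon$, \eqref{eq:mom} also gives
\[
(\log n)^{-5/4}\sum_i\E|\hat Y_i(t)|^{5/2}\lesssim k^{-1/4}(\log n)^{5\epsilon/2}\to0.
\]
Lyapunov's theorem and Theorem \ref{thm:var} prove the first convergence.

The normalized entries at times $s$ and $t$ have correlation $\sqrt{s/t}$. By the Hermite expansion of $\sigma_n$, the correlation of $\sigma_n(s)$ and $\sigma_n(t)$ is a convex combination of the numbers $(s/t)^{j/2}$, $j\ge1$. So it lies in $[0,\sqrt{s/t}]$. With Theorem \ref{thm:var}, this gives the bounds on $\Var\mathrm{sf}_n(s,t)$. Lyapunov's theorem then applies to $\sum_i(\hat Y_i(t)-\hat Y_i(s))$ and proves the second convergence.
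\end{proof}

\section{Proof of Theorem \ref{thm:pade}}\label{sec:pade}

\begin{proof}[Proof of Theorem \ref{thm:pade}]
By \eqref{eq:quad}, the $[n-1/n]$ approximant is $\sum_w\lambda_w/(1-wz)$. So it has $\NN((-1,1))$ real poles, and by symmetry the mean is $2\E\NN((0,1))$.

Proposition \ref{prop:block}(i) and Lemma \ref{lem:edge} show that $(0,1-\Lambda^{-2})$ and $(1-\ell/n,1)$ contribute $O(\log\Lambda+\log^2\ell)=o(\log n)$. Divide the remaining interval into pieces of logarithmic length between $L$ and $2L$. Proposition \ref{prop:block}(ii) gives
\[
\E\NN((0,1))=\Big(\frac2{\pi^2}+O(L^{-1/2})+o(1)\Big)\log n.
\]
Letting $L\to\infty$ finishes the proof.
\end{proof}

\end{document}
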